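\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{fullpage}

\newcommand{\sQ}{\mathcal Q}
\newcommand{\sL}{\mathcal L}
\newcommand{\sX}{\mathscr X}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Error Estimates for Operator-Valued Riccati Equations]{A Short Proof of the Abstract Error Estimates for Operator-Valued Riccati Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of two theorems of Cheung, which bound the error in approximating a time-dependent or time-independent operator-valued Riccati equation by the error in approximating its semigroup. Both follow from one completion of squares. No implicit function theorem, compactness, or closed-loop stability is used, the constants are explicit, and the estimates hold at every level of approximation. The coefficients and solutions are assumed bounded and non-negative. The semigroups are assumed to share a common bound, which decays exponentially in the time-independent case. This common bound appears in Cheung's proofs, though not in his statements, and we show that it cannot be dropped. We also prove a version whose right-hand side involves only the data and the semigroup error.
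\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Optimal feedback laws and optimal filters for linear systems are computed from Riccati equations. For a system governed by a partial differential equation, the unknown is an operator on a Hilbert space $H$. It solves either the time-dependent equation
$$
\frac{d\Sigma}{dt}=A\Sigma+\Sigma A^*-\Sigma G\Sigma+F,\qquad \Sigma(0)=\Sigma_0,
$$
or the time-independent equation
$$
A\Sigma+\Sigma A^*-\Sigma G\Sigma+F=0.
$$
Here $A$ generates a $C_0$-semigroup $S(t)$, and $\Sigma_0,F,G$ are bounded and non-negative. A numerical method replaces $S(t)$ by an approximation $S_n(t)$ and produces an approximation $\Sigma_n$ of the non-negative solution $\Sigma$. The question is how the error in $S_n$ is passed on to $\Sigma_n$.

\subsection{Earlier Approximation Theory}
Convergence of such approximations was studied by Gibson \cite{gibson}. Rates for parabolic problems were obtained by Ito \cite{ito}, Kroller and Kunisch \cite{kk}, Lasiecka and Triggiani \cite[Chapter 4]{lt}, and Burns and Cheung \cite{bc}. Hansen, Stillfjord and \AA berg \cite{hsa} recently analyzed a full discretization for analytic semigroups.

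Cheung \cite{cheung} treated general $C_0$-semigroups. Let $K$ be a space compactly embedded in $H$, into which the coefficients map, and put
$$
\eps_n(s):=\norm{S(s)-S_n(s)}_{\sL(K,H)}.
$$
His main results \cite[Theorems 4 and 5]{cheung} are the estimate
\begin{equation}\label{eq:goal1}
\sup_{[0,\tau]}\norm{\Sigma-\Sigma_n}\le \beta\,\Big(\norm{\Sigma_0}_{\sL(H,K)}+\sup_{[0,\tau]}\norm{F-\Sigma G\Sigma}_{\sL(H,K)}\Big)\sup_{[0,\tau]}\eps_n
\end{equation}
for the time-dependent equation and, for exponentially stable semigroups, the estimate
\begin{equation}\label{eq:goal2}
\norm{\Sigma-\Sigma_n}\le \gamma\,\norm{F-\Sigma G\Sigma}_{\sL(H,K)}\int_0^\infty e^{-\alpha s}\eps_n(s)\,ds
\end{equation}
for the time-independent equation. The constants do not depend on $n$.

His proof, the only proof of this pair of estimates that we know in the literature, applies the Brezzi--Rappaz--Raviart theorem \cite[Chapter IV]{gr} in spaces of compact operators. That theorem is an implicit function theorem. It applies for large $n$, and it requires the linearized equation to be invertible. The application in \cite{cheung} also relies on the assertion that $\sL(H,K)$ is a two-sided ideal, which is false in general (Example \ref{ex:ideal}).

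\subsection{Contributions of This Note}
We prove \eqref{eq:goal1} and \eqref{eq:goal2} for every $n$, with explicit constants. We assume that $\norm{S(s)}$ and all the $\norm{S_n(s)}$ are bounded by the same function $Me^{-\alpha s}$, where $\alpha=0$ is allowed on a finite interval. This assumption is made in the proofs of Lemmas 2 and 4 of \cite{cheung}, and both estimates fail without it (Examples \ref{ex:ti} and \ref{ex:td}). Compactness and strong convergence of $S_n$ are not needed for the estimates.

The proof rests on one observation. If a non-negative operator solves the integral Riccati equation up to a residual $R$, then its quadratic form is within $C\norm R$ of the optimal cost of the associated control problem. Indeed, when we complete the square, the terms containing $R$ are bounded by $C\norm{R}(1+\text{cost})$, and they can be absorbed into the cost. We apply this to both $\Sigma$ and $\Sigma_n$ in the control problem for $S_n$.

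Completion of squares is classical; see \cite{bddm,gibson}. Bracketing an optimal cost by multiples of an approximate value function is the idea of relaxed dynamic programming, due to Lincoln and Rantzer \cite{lr}. Residual bounds for finite-dimensional Hamilton--Jacobi--Bellman equations are given by Saluzzi \cite{saluzzi} and Liu \cite{liu}. Liu's argument is the closest to ours; it assumes that the differential residual is a small multiple of the state cost. That assumption is unavailable here, since the generator is unbounded and $F$ may have finite rank. We use the residual of the integral equation and absorb it into the control cost.

The factor $\norm{F-\Sigma G\Sigma}_{\sL(H,K)}$ can be infinite even when $F,G\in\sL(H,K)$. We therefore add Theorem \ref{thm:data}, in which it is replaced by $\norm F_{\sL(H,K)}$, with a possibly smaller exponent in the weight. This gives the form of the estimates announced in the introduction of \cite{cheung}. Its proof uses the familiar method of inserting the optimal control of one problem into the other (compare \cite{kk,lt}, and \cite{nbs} for matrices), together with a decay argument of Datko's type \cite{datko}.

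\subsection{Structure of the Paper}
Section \ref{sec:setting} fixes the setting and proves the residual inequality. Sections \ref{sec:td} and \ref{sec:ti} deduce \eqref{eq:goal1} and \eqref{eq:goal2} in a few lines each, which completes the proof of the main results. Sections \ref{sec:data} and \ref{sec:examples} are supplements containing Theorem \ref{thm:data} and the examples.

\section{Problem Setting}\label{sec:setting}
We write the two Riccati equations in a common form, attach a control problem to them, and prove the inequality that replaces the Brezzi--Rappaz--Raviart theorem.

\subsection{Notation}
Let $H$ be a real or complex Hilbert space with inner product $(\cdot,\cdot)$, and let $K$ be a Banach space continuously embedded in $H$. An unlabelled norm is that of $H$ or $\sL(H)$; the latter is also the norm used for compact operators in \cite{cheung}. Non-negative operators are understood to be self-adjoint.

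Given an interval $I$, let $\sX$ be the space of bounded, strongly continuous functions on $I$ whose values are self-adjoint operators in $\sL(H)$, with the supremum norm $\norm\cdot_\infty$. Operator-valued integrals are taken in the strong sense. They agree with the Bochner integrals of \cite{cheung} whenever those exist.

By a \emph{semigroup} we mean a family $T(s)\in\sL(H)$, $s\ge0$, such that $T(s+s')=T(s)T(s')$ and both $T$ and $T^*$ are strongly continuous. We do not require $T(0)$ to be the identity. This covers every $C_0$-semigroup on $H$. It also covers the approximations $S_n(s)=\widehat S_n(s)\pi_n$ of \cite{cheung}, where $\widehat S_n$ is a $C_0$-semigroup on a closed subspace $H_n$ and $\pi_n$ is the orthogonal projection onto $H_n$. The function $\eps_n$ is a supremum of continuous functions, hence measurable.

\subsection{Integral Riccati Equations and Their Approximation}\label{sec:assumptions}
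We regard the time-independent equation as an evolution that began at time $-\infty$. There are thus two cases, and $a$ denotes the left endpoint of $I$.
\begin{enumerate}
\item[(TD)] $I=[0,\tau]$ with $0<\tau<\infty$, and $a=0$. The data $\Sigma_0\in\sL(H)$ and $F,G\in\sX$ are non-negative.
\item[(TI)] $I=(-\infty,0]$, $\tau=\infty$, and $a=-\infty$. The data $F,G\in\sL(H)$ are non-negative and constant. All terms containing $\Sigma_0$ are omitted.
\end{enumerate}
Throughout, $T$ is any one of the semigroups $S,S_1,S_2,\dots$. We assume that there are $M\ge1$ and $\alpha\ge0$, the same for all of them, such that
\begin{equation}\label{eq:stab}
\norm{T(s)}\le Me^{-\alpha s}\quad(0\le s\le\tau),\qquad \lambda:=\int_0^\tau e^{-\alpha s}\,ds<\infty .
\end{equation}
In case (TD) this only asks for a common bound on $[0,\tau]$, since we may take $\alpha=0$ and $\lambda=\tau$. In case (TI) it forces $\alpha>0$, and $\lambda=1/\alpha$.

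For $W,P\in\sX$, define the Lyapunov operator and the quadratic map by
$$
\Phi_T[\Sigma_0,W](t):=T(t)\Sigma_0T^*(t)+\int_a^tT(t-s)W(s)T^*(t-s)\,ds,\qquad \sQ(P):=[\Sigma_0,\,F-PGP].
$$
By dominated convergence, $\Phi_T[\Sigma_0,W]\in\sX$. Let $\Sigma,\Sigma_n\in\sX$ be non-negative solutions of
\begin{equation}\label{eq:riccati}
\Sigma=\Phi_S\sQ(\Sigma),\qquad \Sigma_n=\Phi_{S_n}\sQ(\Sigma_n).
\end{equation}
In case (TD) these are the time-dependent equations of \cite{cheung}. In case (TI) we take the solutions to be constant, and \eqref{eq:riccati} becomes the time-independent pair
\begin{equation}\label{eq:are}
\Sigma=\int_0^\infty S(s)(F-\Sigma G\Sigma)S^*(s)\,ds,\qquad
\Sigma_n=\int_0^\infty S_n(s)(F-\Sigma_nG\Sigma_n)S_n^*(s)\,ds .
\end{equation}
As in the theorems of \cite{cheung}, the solutions are given; for their existence see \cite{bddm,br}. Our constants are expressed through
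$$
\mu:=M^2\big(\norm{\Sigma_0}+\lambda\norm F_\infty\big),\qquad g:=\lambda\norm G_\infty,\qquad \kappa:=1+g\mu .
$$

\subsection{The Linear Quadratic Regulator}
Fix $t\in I$ and a unit vector $x\in H$. A \emph{control} is a continuous function $u:I\cap(-\infty,t]\to H$. Its state, which runs backward from time $t$, and its cost are
\begin{gather}
z(s):=T^*(t-s)x-\int_s^tT^*(\sigma-s)(Gu)(\sigma)\,d\sigma,\label{eq:state}\\
J(u):=(\Sigma_0z(0),z(0))+J_a,\qquad\text{where}\quad J_r:=\int_r^t\big[(Fz,z)+(Gu,u)\big]\,ds .\notag
\end{gather}
The optimal cost is $V_T(t,x):=\inf_uJ(u)$. Taking $u=0$ shows that $0\le V_T(t,x)\le\mu$.

The cost controls the state. For $r\in I$ with $r\le t$, put $b:=(gJ_r)^{1/2}$. Since $\norm{Gu}^2\le\norm G(Gu,u)$, we have the first of the bounds
\begin{equation}\label{eq:zbound}
\norm{Gu}_{L^2(r,t)}\le \frac b{\sqrt\lambda},\qquad \norm{z(r)}\le M(1+b),\qquad \norm z_{L^2(r,t)}\le M\sqrt\lambda\,(1+b).
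\end{equation}
The other two follow from \eqref{eq:stab} and \eqref{eq:state}, by the Cauchy--Schwarz inequality and Young's convolution inequality respectively.

For any $P\in\sX$ there is exactly one control with $u=Pz$, which we call the \emph{feedback control} of $P$. Indeed, this substitution turns \eqref{eq:state} into a linear Volterra equation with a bounded, strongly continuous kernel, and Picard iteration solves it uniquely on every compact interval $[r,t]$.

The next lemma is the usual energy identity. We prove it directly from the integral formulas, so that no generator is needed.

\begin{lemma}\label{lem:energy}
Let $W\in\sX$ and $Y=\Phi_T[\Sigma_0,W]$. For any control, the function $q(r):=(Y(r)z(r),z(r))$ is continuously differentiable, and
$$
q'=(Wz,z)+2\re(Yz,Gu),\qquad q(t)=(Y(t)x,x).
$$
In case \textup{(TD)} we also have $q(0)=(\Sigma_0z(0),z(0))$.
\end{lemma}
\begin{proof}
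For $s\le r\le t$, the semigroup law gives
$$
y_r(s):=T^*(r-s)z(r)=T^*(t-s)x-\int_r^tT^*(\sigma-s)(Gu)(\sigma)\,d\sigma .
$$
Hence $y_r(r)=z(r)$, $y_t(s)=T^*(t-s)x$, and $\partial_ry_r(s)=T^*(r-s)(Gu)(r)$. By the definition of $Y$,
$$
q(r)=(\Sigma_0y_r(0),y_r(0))+\int_a^r(W(s)y_r(s),y_r(s))\,ds .
$$
This gives the endpoint values. Now differentiate in $r$. The upper limit contributes $(Wz,z)(r)$, and the terms containing $\partial_ry_r$ sum to $2\re(Yz,Gu)(r)$, again by the definition of $Y$. Leibniz's rule applies because the integrand and its $r$-derivative are jointly continuous and, in case (TI), are $O(e^{2\alpha s})$ locally uniformly in $r$.
\end{proof}

\subsection{The Residual Inequality}
The following is the main step. The residual need not be small.

\begin{proposition}\label{prop:residual}
In the setting of \S\ref{sec:assumptions}, let $P\in\sX$ be non-negative, and let $R:=P-\Phi_T\sQ(P)$. Then, for all $t\in I$ and all unit vectors $x$,
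$$
\big|(P(t)x,x)-V_T(t,x)\big|\le5M^2\kappa\norm R_\infty .
$$
\end{proposition}
\begin{proof}
Write $p=(P(t)x,x)$, $V=V_T(t,x)$, and $\eta=5M^2\norm R_\infty$. Since $V\le\mu$, it suffices to show that $|p-V|\le\eta(1+gV)$.

Apply Lemma \ref{lem:energy} with $W=F-PGP$, so that $Y=P-R$. Integrating over $[r,t]$ and completing the square gives, for every control,
\begin{equation}\label{eq:square}
p+\int_r^t\big(G(u-Pz),u-Pz\big)\,ds=q(r)+J_r+\rho_r,\qquad
\rho_r:=(R(t)x,x)-2\re\int_r^t(Rz,Gu)\,ds .
\end{equation}
By \eqref{eq:zbound} and the inequality $2+4b+3b^2\le5(1+b^2)$,
\begin{equation}\label{eq:absorb}
|\rho_r|+\norm R_\infty\norm{z(r)}^2\le\norm R_\infty\big[1+2Mb(1+b)+M^2(1+b)^2\big]\le\eta(1+gJ_r).
\end{equation}

\emph{Upper bound for $p$.} Let $u$ be a control with finite cost $J$, and discard the non-negative integral on the left of \eqref{eq:square}. In case (TD), take $r=0$, so that $q(0)+J_0=J$. In case (TI), $z$ is square integrable by \eqref{eq:zbound}, so $q(r)\to0$ along some sequence $r\to-\infty$. In both cases we get $p\le J+\eta(1+gJ)$. Taking the infimum over $u$ gives $p-V\le\eta(1+gV)$.

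\emph{Lower bound for $p$.} We must show that $(1-\eta g)V\le p+\eta$. If $\eta g\ge1$, this holds because $p\ge0$. Otherwise, let $u$ be the feedback control of $P$, so that the integral on the left of \eqref{eq:square} vanishes. In case (TD), taking $r=0$ gives
\begin{equation}\label{eq:feedback}
(1-\eta g)J(u)\le p+\eta .
\end{equation}
In case (TI), we have $q(r)\ge-\norm R_\infty\norm{z(r)}^2$ because $P\ge0$. Hence \eqref{eq:square} and \eqref{eq:absorb} give $(1-\eta g)J_r\le p+\eta$, and \eqref{eq:feedback} follows on letting $r\to-\infty$. Since $V\le J(u)$, the proof is complete.
\end{proof}

Now take $T=S_n$. The residual of $\Sigma_n$ is zero, so $(\Sigma_n(t)x,x)=V_{S_n}(t,x)$. The residual of $\Sigma$ is $(\Phi_S-\Phi_{S_n})\sQ(\Sigma)$. Since $\Sigma-\Sigma_n$ is self-adjoint, Proposition \ref{prop:residual} gives, in both cases and for every $n$,
\begin{equation}\label{eq:main}
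\norm{\Sigma-\Sigma_n}_\infty\le5M^2\kappa\,\norm{(\Phi_S-\Phi_{S_n})\sQ(\Sigma)}_\infty .
\end{equation}
This is the inequality for which \cite{cheung} invokes the Brezzi--Rappaz--Raviart theorem.

\section{The Error Estimate for Time-Dependent Approximations}\label{sec:td}
It remains to bound the right-hand side of \eqref{eq:main}, which we do by the same splitting as in \cite{cheung}. If $X\in\sL(H,K)$ is self-adjoint on $H$, then
$$
SXS^*-S_nXS_n^*=(S-S_n)X\,S^*+S_n\big((S-S_n)X\big)^* .
$$
Therefore, for $0\le s\le\tau$,
\begin{equation}\label{eq:consistency}
\norm{S(s)XS^*(s)-S_n(s)XS_n^*(s)}\le2Me^{-\alpha s}\eps_n(s)\norm X_{\sL(H,K)} .
\end{equation}

\begin{theorem}\label{thm:td}
In case \textup{(TD)}, assume \eqref{eq:stab}, and let $\Sigma,\Sigma_n$ be non-negative solutions of \eqref{eq:riccati}. Then, for every $n$,
$$
\sup_{I}\norm{\Sigma-\Sigma_n}\le10M^3\kappa\,\Big(\norm{\Sigma_0}_{\sL(H,K)}+\lambda\sup_{I}\norm{F-\Sigma G\Sigma}_{\sL(H,K)}\Big)\sup_{s\in I}\norm{S(s)-S_n(s)}_{\sL(K,H)}
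$$
whenever the norms on the right are finite. In particular, \eqref{eq:goal1} holds with $\beta=10M^3\kappa\max\{1,\lambda\}$.
\end{theorem}
\begin{proof}
In \eqref{eq:main}, apply \eqref{eq:consistency} to the initial term with $X=\Sigma_0$, and to the integrand with $X=(F-\Sigma G\Sigma)(s)$. Then use $\int_0^te^{-\alpha(t-s)}ds\le\lambda$.
\end{proof}

\begin{remark}
On a finite interval there is also a standard Gr\"onwall argument; compare \cite[Lemma 3.4]{hsa}. It gives \eqref{eq:main} with the constant $\exp(2M^2\mu\tau\norm G_\infty)$, but it does not reach case (TI). The constant in Theorem \ref{thm:td} is polynomial in $M$, $\lambda$ and the norms of the data. If $\alpha>0$, then $\lambda\le1/\alpha$, so for bounded data the constant is uniform in $\tau$.
\end{remark}

\section{The Error Estimate for Time-Independent Approximations}\label{sec:ti}
The same two inequalities settle the time-independent problem.

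\begin{theorem}\label{thm:ti}
Let $F,G\in\sL(H)$ be non-negative. Suppose that $\norm{S(s)},\norm{S_n(s)}\le Me^{-\alpha s}$ for all $s\ge0$ and all $n$, where $M\ge1$ and $\alpha>0$. Let $\Sigma,\Sigma_n$ be non-negative solutions of \eqref{eq:are}. Then, for every $n$,
$$
\norm{\Sigma-\Sigma_n}\le10M^3\Big(1+\frac{M^2\norm F\norm G}{\alpha^2}\Big)\norm{F-\Sigma G\Sigma}_{\sL(H,K)}\int_0^\infty e^{-\alpha s}\norm{S(s)-S_n(s)}_{\sL(K,H)}\,ds
$$
whenever the $\sL(H,K)$ norm on the right is finite. Thus \eqref{eq:goal2} holds.
\end{theorem}
\begin{proof}
With $X=F-\Sigma G\Sigma$, the residual in \eqref{eq:main} is $\int_0^\infty(SXS^*-S_nXS_n^*)(s)\,ds$. Integrate \eqref{eq:consistency}, and note that $\kappa=1+M^2\norm F\norm G/\alpha^2$.
\end{proof}

\begin{remark}
Compactness and strong convergence serve only to make the right-hand sides tend to zero. Suppose that $K$ is compactly embedded in $H$ and that $S_n(s)\to S(s)$ strongly. Then $\eps_n(s)\to0$, since a bounded, strongly convergent sequence of operators converges uniformly on compact sets. The integral in Theorem \ref{thm:ti} then tends to zero by dominated convergence. The supremum in Theorem \ref{thm:td} tends to zero when the strong convergence is uniform on $I$, as it is in the Trotter--Kato theorem.
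\end{remark}

\section{An Error Estimate in Terms of the Data}\label{sec:data}
Theorems \ref{thm:td} and \ref{thm:ti}, like the statements in \cite{cheung}, are informative only when $F-\Sigma G\Sigma$ maps into $K$. We now remove this condition on the solution. Put
$$
c:=2M^2\lambda\kappa,\qquad \theta:=\min\Big\{\alpha,\frac1{4c}\Big\},\qquad N:=6c\mu\norm G_\infty .
$$
These numbers do not depend on $n$, and $\theta>0$ in case (TI).

\begin{lemma}\label{lem:decay}
Let $P\in\sX$ be non-negative with $P=\Phi_T\sQ(P)$. For $t\in I$ and $\norm x=1$, the feedback control $u$ of $P$ satisfies
$$
J(u)=V_T(t,x)=(P(t)x,x),\qquad \int_a^te^{\theta(t-s)}\norm{(Gu)(s)}\,ds\le N .
$$
\end{lemma}
\begin{proof}
The equalities follow from Proposition \ref{prop:residual} and \eqref{eq:feedback} with $R=0$. In particular, $J(u)\le\mu$ and $\norm P_\infty\le\mu$.

Put $f(s):=\int_a^s\norm z^2$. By \eqref{eq:zbound}, $f(t)\le2M^2\lambda(1+g\mu)=c$. To the left of any $s\le t$, the function $z$ solves the feedback equation with $(t,x)$ replaced by $(s,z(s))$. By linearity and uniqueness, the same bound therefore gives
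$$
f(s)\le c\norm{z(s)}^2=cf'(s).
$$
Hence $e^{-s/c}f(s)$ is nondecreasing, and $f(s)\le ce^{-(t-s)/c}$. By the Cauchy--Schwarz inequality, the integral of $\norm z$ over $I\cap[t-(k+1)c,\,t-kc]$ is at most $ce^{-k/2}$. Since $\norm{Gu}\le\mu\norm G_\infty\norm z$, the integral in the statement is at most
$$
c\mu\norm G_\infty\sum_{k\ge0}e^{(k+1)/4-k/2}\le N,
$$
as claimed.
\end{proof}

\begin{theorem}\label{thm:data}
In either case \textup{(TD)} or \textup{(TI)}, assume \eqref{eq:stab}, and let $\Sigma,\Sigma_n$ be non-negative solutions of \eqref{eq:riccati}. Suppose that $\norm{\Sigma_0}_{\sL(H,K)}$ and $\sup_I\norm F_{\sL(H,K)}$ are finite. Then, for every $n$,
$$
\norm{\Sigma-\Sigma_n}_\infty\le2M(1+N)^2\Big(\norm{\Sigma_0}_{\sL(H,K)}\sup_{[0,\tau]}\eps_n+\sup_I\norm F_{\sL(H,K)}\int_0^\tau e^{-\theta s}\eps_n(s)\,ds\Big),
$$
where the first term is absent in case \textup{(TI)}.
\end{theorem}
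\begin{proof}
Fix $t\in I$ and a unit vector $x$. Of the control problems for $S$ and $S_n$, take the one with the smaller optimal cost, and let $u$ be its optimal control from Lemma \ref{lem:decay}. Use $u$ in both problems, and call the states $z$ and $z_n$. Then $|((\Sigma-\Sigma_n)(t)x,x)|$ is at most the absolute difference of the two costs of $u$. The terms $(Gu,u)$ cancel in this difference.

By \eqref{eq:state}, Lemma \ref{lem:decay}, and $\theta\le\alpha$, both $\norm{z(s)}$ and $\norm{z_n(s)}$ are at most $M(1+N)e^{-\theta(t-s)}$. Let $X\in\sL(H,K)$ be self-adjoint on $H$. Since $\norm{X(S-S_n)^*}=\norm{(S-S_n)X}$, formula \eqref{eq:state} also gives
$$
\norm{X(z-z_n)(s)}\le\norm X_{\sL(H,K)}\,d(s),\qquad d(s):=\eps_n(t-s)+\int_s^t\eps_n(\sigma-s)\norm{(Gu)(\sigma)}\,d\sigma .
$$
Consequently, at time $s$,
$$
|(Xz,z)-(Xz_n,z_n)|=|\re(X(z-z_n),z+z_n)|\le2M(1+N)\norm X_{\sL(H,K)}\,e^{-\theta(t-s)}d(s).
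$$
In case (TD), apply this at $s=0$ with $X=\Sigma_0$, and use $d(0)\le(1+N)\sup_{[0,\tau]}\eps_n$. In both cases, apply it with $X=F(s)$ and integrate. Fubini's theorem and Lemma \ref{lem:decay} give
$$
\int_a^te^{-\theta(t-s)}d(s)\,ds\le(1+N)\int_0^\tau e^{-\theta s}\eps_n(s)\,ds .
$$
Adding the contributions and taking the supremum over $t$ and $x$ proves the theorem.
\end{proof}

\section{Violation of the Hypotheses}\label{sec:examples}
The first example shows why Theorem \ref{thm:data} does not follow directly from Theorems \ref{thm:td} and \ref{thm:ti}.

\begin{example}\label{ex:ideal}
Let $H=\mathbb R^2$, let $K$ be the first coordinate axis, and take
$$
A=\begin{pmatrix}-1&0\\3&-1\end{pmatrix},\quad F=\begin{pmatrix}3&0\\0&0\end{pmatrix},\quad G=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad \Sigma=\begin{pmatrix}1&1\\1&5/2\end{pmatrix}.
$$
Then $A$ is stable, $F,G\in\sL(H,K)$, and $\Sigma\ge0$ solves the time-independent equation. All four entries of $\Sigma G\Sigma$ equal $1$, so $F-\Sigma G\Sigma\notin\sL(H,K)$. In particular, the ideal property asserted in \cite[Appendix A]{cheung} fails.
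\end{example}

The other two examples show that strong convergence cannot replace the common bound \eqref{eq:stab}. In both, $H=\ell^2$ with standard basis $(e_k)$, and $K$ is the compactly embedded space with $\norm\phi_K^2=\sum_k k^2|\phi_k|^2$. We take $G=0$ and define $D\in\sL(H,K)$ by $De_k=e_k/k$.

\begin{example}\label{ex:ti}
Let $F=D$ and $S(s)\phi=e^{-s}\phi$. Let $S_n$ agree with $S$ on the basis vectors, except that $S_n(s)e_n=e^{-s/n}e_n$. Each $S_n$ is exponentially stable, $S_n(s)\to S(s)$ strongly, and $\eps_n\le1/n$. However, $(\Sigma_ne_n,e_n)=1/2$ and $(\Sigma e_n,e_n)=1/(2n)$. Thus \eqref{eq:goal2} fails for large $n$, for any fixed $\gamma,\alpha>0$.
\end{example}

\begin{example}\label{ex:td}
Let $\tau=1$, $F=0$, $\Sigma_0=D$, and let $S(s)$ be the identity. Let $S_n(s)$ fix the basis vectors, except that
$$
S_n(s)e_n=e^{-ns}\big(e_n+n^{3/2}s\,e_{n+1}\big),\qquad S_n(s)e_{n+1}=e^{-ns}e_{n+1}.
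$$
For each fixed $s$ these operators are bounded in $n$ and converge strongly to $S(s)$. Moreover, $\sup_s\eps_n(s)\le2/\sqrt n$. However, $(\Sigma_n(1/n)e_{n+1},e_{n+1})\ge e^{-2}$, while $(\Sigma(1/n)e_{n+1},e_{n+1})=1/(n+1)$. Thus \eqref{eq:goal1} fails for large $n$, for any fixed $\beta$.
\end{example}

\section{Conclusion}
For bounded non-negative coefficients and semigroups obeying the common bound \eqref{eq:stab}, both abstract error estimates of \cite{cheung} follow from one residual inequality. Its proof uses Leibniz's rule, a linear Volterra equation, and a completion of squares. Under the same assumptions, a comparison of costs shows that only $F$ and $\Sigma_0$ need to map into $K$. We have not treated unbounded control or observation operators.

\end{document}
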